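\documentclass[10pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Identifying competitive and homophilous interaction\\ from a single portfolio path in incomplete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In explicitly solved portfolio games with a common market, concern for one's peers typically cannot be told apart from a change of risk tolerance. We show that this is exceptional. Consider an incomplete one-factor market with bounded analytic coefficients and a non-constant Sharpe ratio, and $N$ players whose utilities are regular analytic functions of all $N$ wealths. Under an explicit, generic curvature condition, one equilibrium path, observed on an arbitrarily short interval before the horizon, determines the vector of marginal utilities up to a constant matrix. This is the most that equilibrium portfolios can reveal. In additive networks with weights of modulus below one, it determines every weight and every utility. For power utilities with a common benchmark and nonzero stock--factor correlation, we give a sharp criterion in both the $N$-player and the mean-field game: any time window determines all risk aversions and interaction weights if and only if the modified risk tolerances take at least two nonzero values. Under a further condition on the Sharpe ratio, almost every power-utility network is identified up to a permutation.
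\end{abstract}

\section{Introduction}

We study the inverse problem for portfolio games in a common market: can the way investors care about each other be read from the way they trade? We build on Hu and Zariphopoulou \cite{HZ} (see, also, \cite{LZ}). In their incomplete market, a player with exponential (CARA) utility holds in equilibrium the portfolio of an isolated investor with a \emph{modified} risk tolerance. Competition and homophily therefore leave no separate trace in the data. Equivalences of this kind go back at least to Gal\'i \cite{Gali}, and are a form of Manski's reflection problem \cite{Manski}.

Two directions are proposed at the end of \cite{HZ}. One is to treat power utilities in incomplete markets, where the difficulty is that each player has her own pricing measure. The other is to learn unknown preferences. We show that the difficulty in the first problem is what makes the second one solvable. Throughout, the market has one stochastic factor and known, bounded, analytic coefficients, strategies are bounded, and observations are exact.

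The paper has two parts. In the first, each utility is an analytic function of all $N$ terminal wealths, subject to regularity bounds. We prove that every equilibrium is given near the horizon by a single smooth feedback, and that a unique equilibrium exists for short horizons. What this equilibrium reveals depends on the \emph{expansion paths}, the curves along which all marginal utilities change in proportion. If they are straight, as in \cite{HZ}, only the modified risk tolerances are revealed. Suppose, instead, that they satisfy a generic curvature condition, that the market is incomplete, and that the Sharpe ratio is not constant. Then one sample path near the horizon determines the linear span of the marginal utilities (Theorem~\ref{thm:main}). This is optimal, since games with the same span have the same equilibria.

In the second part, we consider power utilities and a nonzero correlation, and allow any observation window. With a common benchmark, we characterize the identified populations, both for $N$ players and for the common-noise mean-field game (MFG) (Theorem~\ref{thm:common}). With general interaction weights, we identify almost every network up to a permutation, provided the Sharpe ratio has a real or complex zero or pole (Theorem~\ref{thm:network}).

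To our knowledge, this inverse problem has not been studied before. The direct problem is treated, among others, in \cite{ET,FR} for exponential utilities, in \cite{BG} for additive benchmarks, in \cite{Tanana} for multiplicative benchmarks in complete markets, and in \cite{FZ} for power utilities under weak interaction. The closest inverse result is that of Dybvig and Rogers \cite{DR}, who recover the preferences of \emph{one} investor from a single realization; see, also, \cite{DP,HH,CHO}. Peer effects and networks are usually identified in linear or linear-quadratic models, from covariates, panels or many independent games \cite{BDF,PRS,Leng}. Recent work on inverse games describes the reward parameters compatible with observed play \cite{BKR,IMFG}. Here the preferences are nonparametric in the first part, the game is played once, and the identifying variation comes from unhedgeable risk.

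Several of our tools are classical. The feedback is built with a decoupling field, as in \cite{MPY}, in logarithmic variables like those of \cite{Tanana}. We use pathwise quadratic variation \cite{Follmer}, and the propagation of an identity along a diffusion path to Lie brackets, familiar from proofs of H\"ormander's theorem \cite{Norris}. The link between straight expansion paths and fund separation goes back to \cite{CS}.

Section~\ref{sec:general} treats general utilities and Section~\ref{sec:power} power utilities. Section~\ref{sec:conclude} concludes.

\section{Incomplete common market and general interdependent utilities}\label{sec:general}

\subsection{The $N$-player game}

Let $W$ and $W^\perp$ be independent Brownian motions on $(\Omega,\mc F,\PP)$, with augmented filtration $(\mc F_t)_{t\in[0,T]}$. Let $\rho\in[-1,1]$ and $\bar\rho=\sqrt{1-\rho^2}$. There is a bond with zero interest rate, and a stock with
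\[
dS_t=S_t\,\sigma(Y_t)\big(\lambda(Y_t)\,dt+dW_t\big),\qquad dY_t=b(Y_t)\,dt+\rho\,dW_t+\bar\rho\,dW^\perp_t .
\]
This is the Markovian market of \cite{HZ}, with the volatility of the factor normalized to one. We call it \emph{incomplete} if $|\rho|<1$. The following is assumed throughout.

\begin{assump}
The function $\sigma$ is continuous and positive. The functions $\lambda$ and $b$ are real-analytic, and they and each of their derivatives are bounded.
\end{assump}

There are $N\ge2$ players. A parameter $\varepsilon\in\{0,1\}$ covers both usual wealth domains. If $\varepsilon=0$, wealth is real, $\xi^i=X^i$, and $p^i/\sigma$ is the amount held in the stock. If $\varepsilon=1$, wealth is positive, $\xi^i=\log X^i$, and $p^i/\sigma$ is the fraction held in the stock. In both cases,
\begin{equation}\label{wealth}
d\xi^i_t=p^i_t\big(\lambda(Y_t)\,dt+dW_t\big)-\half\varepsilon\,(p^i_t)^2dt .
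\end{equation}
A strategy $p^i$ is admissible if it is progressively measurable and bounded. A \emph{Nash equilibrium} is an admissible profile in which each $p^i$ maximizes $E[U_i(X^1_T,\dots,X^N_T)]$, the other strategies being fixed.

We write the marginal utilities as functions of $\xi$,
\[
m_i(\xi):=\partial_{x_i}U_i=e^{-\varphi_i(\xi)} .
\]
Products, powers and exponentials of vectors are taken componentwise, and $\one=(1,\dots,1)$.

\begin{defi}
A game is regular if $\varphi:\RR^N\to\RR^N$ is real-analytic, each of its derivatives of order at least one is bounded, the Jacobian $\varphi_\xi$ has a bounded inverse, $\inf\partial_{\xi_i}\varphi_i>0$, and $|U_i|\le Ce^{C|\xi|}$ for all $i$.
\end{defi}

No restriction is placed on the sign or the size of the interaction. By Hadamard's global inverse function theorem, $m$ is an analytic diffeomorphism of $\RR^N$ onto $(0,\infty)^N$. The CARA game of \cite{HZ}, with average weight below one, is regular with $\varepsilon=0$ and $\varphi$ affine.

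We start with the usual first-order condition.

\begin{lem}\label{lem:foc}
In a regular game, an admissible profile is a Nash equilibrium if and only if each martingale $Z^i_t:=E[m_i(\xi_T)|\mc F_t]$ satisfies
\begin{equation}\label{foc}
dZ^i_t=-Z^i_t\big(\lambda(Y_t)\,dW_t+\nu^i_t\,dW^\perp_t\big)
\end{equation}
for some process $\nu^i$.
\end{lem}

\begin{proof}
Since strategies are bounded, $\sup_t|\xi_t|$ has all exponential moments. This justifies the differentiation and the martingale claims below. If \eqref{foc} holds, then $Z^i\hat X^i$ is a martingale for the wealth $\hat X^i$ of any deviation. Hence $E[m_i(\xi_T)(\hat X^i_T-X^i_T)]=0$, and concavity in $x_i$ gives optimality.

Conversely, let $K_t=E[m_i(\xi_T)e^{\varepsilon\xi^i_T}|\mc F_t]$ and write $dK=K(k\,dW+k^\perp dW^\perp)$. Perturbing $p^i$ in a bounded direction $h$ gives
\[
0=E\Big[K_T\int_0^Th\big((\lambda-\varepsilon p^i)\,dt+dW\big)\Big]=E\int_0^TKh\,(\lambda-\varepsilon p^i+k)\,dt .
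\]
Thus $k=\varepsilon p^i-\lambda$. By It\^o's formula, $Ke^{-\varepsilon\xi^i}$ is a martingale of the form \eqref{foc}, and its terminal value is $m_i(\xi_T)$.
\end{proof}

We call $\nu^i$ the \emph{personal premium} of player $i$ for unhedgeable risk. Two regular games are \emph{equivalent} if $\tilde m=Lm$ for a constant, necessarily invertible, matrix $L$. Condition \eqref{foc} says that the $dW$-integrand of $Z^i$ is $-\lambda Z^i$, which is linear in $Z^i$. Therefore, \emph{equivalent games have the same equilibria}, in every market and for all horizons and initial wealths.

\subsection{The equilibrium near the horizon}

Let $\tau=T-t$. We look for an equilibrium with $p_t=P(\tau,\xi_t,Y_t)$ and $Z_t=e^{-F(\tau,\xi_t,Y_t)}$. With $\nabla=(\nabla_\xi,\partial_y)$ and $\Sigma=(P,\rho)$, set
\[
D=\Sigma\cdot\nabla,\qquad
\mc Af=\half\nabla^2f[\Sigma,\Sigma]+\half\bar\rho^2f_{yy}+(\lambda P-\half\varepsilon P^2)\cdot\nabla_\xi f+bf_y .
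\]
Lemma~\ref{lem:foc} leads to the system
\begin{equation}\label{system}
F_\tau=\mc AF-\half\lambda^2\one-\half\bar\rho^2F_y^2,\qquad P=F_\xi^{-1}(\lambda\one-\rho F_y),\qquad F|_{\tau=0}=\varphi .
\end{equation}
The second equation reads $DF=\lambda\one$. In terms of $z=e^{-F}$, the system is
\begin{equation}\label{linear}
z_\tau=\mc Az,\qquad Dz=-\lambda z,\qquad z|_{\tau=0}=m .
\end{equation}

\begin{prop}\label{prop:local}
For every regular game there is $\tau_0>0$ such that \eqref{system} has a smooth solution on $[0,\tau_0]\times\RR^{N+1}$ for which $F-\varphi$, each of its derivatives, and $F_\xi^{-1}$ are bounded. Moreover:
\begin{enumerate}
\item For any $T$, every Nash equilibrium satisfies $p_t=P(T-t,\xi_t,Y_t)$ for a.e.\ $t\ge(T-\tau_0)^+$, a.s.
\item If $T\le\tau_0$, there is exactly one Nash equilibrium, and its personal premia are $\nu=\bar\rho F_y$.
\end{enumerate}
\end{prop}

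\begin{proof}
\emph{Construction of $F$.} Add $\kappa\Delta(F-\varphi)$, $0<\kappa\le1$, to the right-hand side of the first equation in \eqref{system}. The principal part is then scalar and uniformly elliptic, with coefficients depending only on $(y,\nabla F)$. Schauder estimates and a contraction give a local solution with bounded derivatives of each order. It continues as long as $F_\xi^{-1}$ and the $C^3$ norm of $F-\varphi$ stay bounded. We derive bounds independent of $\kappa$. Let
\[
\mc E_k=\sum_{1\le|\alpha|\le k}|\partial^\alpha F|^2,\qquad
\Gamma_k^2=\sum_{1\le|\alpha|\le k}\big(|D\partial^\alpha F|^2+\bar\rho^2|\partial_y\partial^\alpha F|^2\big),\qquad k\ge3,
\]
where the derivatives are in $(\xi,y)$. In $(\partial_\tau-\mc A-\kappa\Delta)\partial^\alpha F$, derivatives of order $k+1$ occur only for $|\alpha|=k$, and in three ways.
\begin{itemize}
\item One derivative falls on $\Sigma$ in $\nabla^2F[\Sigma,\Sigma]$. The other factor $\Sigma$ remains, so the top-order factor is $D\partial^\beta F$ with $|\beta|=k$.
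\item All derivatives fall on $P$. Differentiating $DF=\lambda\one$ gives $F_\xi\partial^\alpha P=-D\partial^\alpha F$, up to terms of order at most $k$.
\item The last term of the equation produces $\bar\rho^2F_y\,\partial_y\partial^\alpha F$.
\end{itemize}
Each of these is linear in quantities bounded by $\Gamma_k$. Consequently,
\[
(\partial_\tau-\mc A-\kappa\Delta)\mc E_3\le-\Gamma_3^2+C(1+\Gamma_3)\le C',\qquad |F_\tau|+|F_{\xi\tau}|\le C',
\]
with constants that depend on the solution only through bounds for $\mc E_3$ and $F_\xi^{-1}$. By the maximum principle, the bounds $\mc E_3\le\sup\mc E_3|_{\tau=0}+1$ and $|F_\xi^{-1}|\le2\sup|\varphi_\xi^{-1}|$ persist on an interval $[0,\tau_0]$ independent of $\kappa$.

In each term of $(\partial_\tau-\mc A-\kappa\Delta)\partial^\alpha F$, the orders $j$ of the factors satisfy $\sum(j-1)\le k+1$. For $k\ge4$, at most one factor thus has order $k$ or more. Hence $(\partial_\tau-\mc A-\kappa\Delta)\mc E_k\le C_k(1+\mc E_k)$, with $C_k$ controlled by $\sup\mc E_{k-1}$. By induction, all derivatives are bounded on $[0,\tau_0]$, uniformly in $\kappa$. We let $\kappa\downarrow0$ along a subsequence.

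\emph{Proof of 1.} Let $p$ be an equilibrium. Evaluate $F$ and $P$ at $(T-t,\xi_t,Y_t)$, and set
\[
G=-\log Z-F,\qquad \eta=F_\xi(P-p),\qquad \chi=\nu-\bar\rho F_y .
\]
The process $\eta$ is bounded. So is $G$, because $\varphi$ is Lipschitz, $p$ is bounded, and $Z_te^{\varphi(\xi_t)}=E[e^{\varphi(\xi_t)-\varphi(\xi_T)}|\mc F_t]$. By \eqref{foc} and \eqref{system},
\[
dG^i=\eta^idW+\chi^idW^\perp+\big(\half(\chi^i)^2+\bar\rho F^i_y\chi^i+r^i\big)dt,\qquad |r^i|\le C|\eta|,\qquad G_T=0 .
\]
The term $\half(\chi^i)^2$ cancels in the drift of $e^{-G^i}$, which is therefore bounded by $C(|\eta^i|+|\chi^i|+|\eta|)$. It\^o's formula for $e^{\beta t}(e^{-G^i_t}-1)^2$ gives, for large $\beta$,
\begin{equation}\label{energy}
E\int e^{\beta t}\big(|\eta^i|^2+|\chi^i|^2\big)dt\le\frac C\beta\,E\int e^{\beta t}|\eta|^2dt ,
\end{equation}
with integrals over $[(T-\tau_0)^+,T]$. Summing over $i$ yields $\eta=0$.

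\emph{Proof of 2.} The function $P$ is bounded and Lipschitz, so \eqref{wealth} has a unique solution under this feedback. By \eqref{linear}, $z(T-t,\xi_t,Y_t)$ satisfies \eqref{foc} with the bounded premia $\bar\rho F_y$, and is a martingale. Lemma~\ref{lem:foc} gives existence, and part 1 gives uniqueness.
\end{proof}

We now introduce
\[
R=\varphi_\xi^{-1}\one,\qquad g=\varphi_\xi\big((R\cdot\nabla_\xi)R+\varepsilon R^2\big).
\]
Differentiating $\varphi_\xi R=\one$ gives $\varphi_{\xi\xi}[R,R]=-\varphi_\xi(R\cdot\nabla_\xi)R$. Thus \eqref{system} yields
\begin{equation}\label{expansion}
P=\lambda R+O(\tau),\qquad F=\varphi+\half\tau\lambda^2(\one-g)+O(\tau^2).
\end{equation}
Here $O(\tau^n)$ stands for $\tau^n$ times a smooth function. All further Taylor coefficients in $\tau$ are computed recursively from \eqref{system}, and are analytic in $(\xi,y)$. We write $f\approx0$ if all Taylor coefficients of $f$ at $\tau=0$ vanish identically.

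The vector $R$ collects the \emph{modified risk tolerances}. In the CARA game, it is the constant vector $(\bar\delta_i)$ of \cite{HZ}.

\subsection{Expansion paths and invisible interaction}

The \emph{expansion path} through $\xi$ is the curve $\xi(s)=\varphi^{-1}(\varphi(\xi)+s\one)$, $s\in\RR$. Along it, $\xi'=R$ and all marginal utilities are multiplied by $e^{-s}$. Let $x(s)$ be the same curve in wealth coordinates. The derivative of $\varphi$ with respect to $x$ maps $x'$ to $\one$ and $x''$ to $g$. So the curve $x(s)$ is \emph{straight} if and only if $g_1=\dots=g_N$ along it.

For a second regular game, write $\tilde m=\Psi(m)$, with $\Psi$ analytic on $(0,\infty)^N$. Then $\tilde R=R$ if and only if $\Psi$ is homogeneous of degree one.

\begin{prop}\label{prop:invisible}
Consider a regular game with $T\le\tau_0$. Suppose that $|\rho|=1$, or that $\lambda$ is constant, or that all expansion paths are straight. Then its equilibrium is also an equilibrium of every regular game with $\tilde R=R$. Some of these games are not equivalent to it.
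\end{prop}

\begin{proof}
We first show that the personal premia $\bar\rho F^i_y$ coincide. This is clear if $|\rho|=1$. If $\lambda$ is constant, the construction of $F$ can be carried out without the variable $y$.

If the paths are straight, insert $F=\varphi+f\one$, with $f$ scalar, in the regularized system. Then $P=kR$ with $k=(\lambda-\rho f_y)/(1+R\cdot\nabla_\xi f)$. The right-hand side equals $-\half k^2g$ plus a multiple of $\one$, and $g$ is itself a multiple of $\one$. The construction thus reduces to a scalar equation, and $F_y=f_y\one$.

In all three cases, $Z_T=Z_0\,Z^1_T/Z^1_0$. By homogeneity, $\tilde m(\xi_T)=\Psi(Z_0)Z^1_T/Z^1_0$, and Lemma~\ref{lem:foc} applies. For a non-equivalent game, take $\tilde m_i=m_i^{1-\theta}\prod_jm_j^{\theta/N}$ with small $\theta>0$.
\end{proof}

\subsection{Identification from a single path}

Along an expansion path, consider the functions $h_{ij}(s)=\big(g_i(\xi(s))-g_j(\xi(s))\big)^2$, $i<j$.

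\begin{defi}
The path is curved if the functions $h_{ij}$, $i<j$, are linearly independent. It is strongly curved if the $N(N-1)$ functions $h_{ij}$ and $h_{ij}'$, $i<j$, are linearly independent.
\end{defi}

These conditions involve only the preferences. For $N=2$, curved means not straight. We show in Section~\ref{sec:example} that strong curvature is generic.

An observer knows the market and the horizon, and sees one realization of $(\xi_t,Y_t,p_t)$ near $T$. A regular game with feedback $\tilde P$ is \emph{consistent} with this realization if $\tilde P(T-t,\xi_t,Y_t)=p_t$ for a.e.\ $t$ in some interval $(t_0,T)$. By Proposition~\ref{prop:local}, a game is a.s.\ consistent with any of its own equilibria. We can now state the main result.

\begin{theo}\label{thm:main}
Let $|\rho|<1$ and let $\lambda$ be non-constant. Consider a Nash equilibrium of a regular game, with any horizon $T$. Let $\mc C$ be the event that the expansion path through $\xi_T$ is strongly curved. Then, almost surely on $\mc C$, every regular game consistent with the observed realization satisfies
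\[
\tilde m=Lm\quad\text{on all of }\RR^N
\]
for a constant matrix $L$.

If, in addition, $\rho\ne0$ and $\lambda''$ is not a constant multiple of $\lambda\lambda'$, then ``strongly curved'' may be replaced by ``curved''.
\end{theo}

The null set depends neither on the competing game nor on $t_0$. The last condition on $\lambda$ excludes only the functions $a\tanh(k(y-y_0))$. For the proof, we need two lemmas.

\begin{lem}\label{lem:path}
Let $|\rho|<1$ and fix an equilibrium. Outside one null set, the following holds. Let $J\subset((T-\tau_0)^+,T)$ be an open interval and $\mc U$ an open neighborhood of the curve $\{(T-t,\xi_t,Y_t):t\in J\}$. Let $\mc N$ be the set of smooth functions on $\mc U$ that vanish on this curve.
\begin{enumerate}
\item If $f\in\mc N$, then $Df\in\mc N$ and $f_y\in\mc N$.
\item If $f$ and all its derivatives in $(\xi,y)$ belong to $\mc N$, then $f_\tau\in\mc N$.
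\end{enumerate}
For functions of $(\tau,y)$ alone, the same holds for every open interval $J\subset(0,T)$.
\end{lem}

\begin{proof}
Let $\Xi=(\xi,Y)$. Almost surely, $\Xi$ is H\"older continuous with exponent $2/5$, and its discrete quadratic covariations along a suitable fixed sequence of partitions converge uniformly to $\langle\Xi\rangle$. Fix such a path. For every smooth $f$, the quadratic variation of $f(T-t,\Xi_t)$ along these partitions is $\int((Df)^2+\bar\rho^2f_y^2)\,dt$, by Taylor's formula (cf.\ \cite{Follmer}). This proves part 1. In part 2, Taylor's formula between times $t$ and $t+h$ gives $0=-f_\tau h+O(h^{6/5})$. For functions of $(\tau,y)$, we use $Y$ in place of $\Xi$.
\end{proof}

From now on, $q:=(\lambda\lambda')^2$.

\begin{lem}\label{lem:ode}
In either case of Theorem~\ref{thm:main}, take a path with the required curvature, and let $h=\sum_{i<j}a_{ij}h_{ij}$ with constants $a_{ij}$. Suppose that one of the identities
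\[
\lambda\lambda'(y)\,h'(s)+2\rho\lambda''(y)\,h(s)=0,\qquad \lambda q(y)\,h'(s)+\rho q'(y)\,h(s)=0
\]
holds for all $(s,y)$. Then all $a_{ij}$ vanish.
\end{lem}

\begin{proof}
Choosing $y$ with $\lambda\lambda'(y)\neq0$, we see that $h'$ is a constant multiple of $h$. This settles the strongly curved case.

In the curved case, suppose $h\not\equiv0$. Since $\rho\ne0$, the first identity makes $\lambda''$ a constant multiple of $\lambda\lambda'$, which is excluded. The second gives $q'=\kappa\lambda q$ for a constant $\kappa$. Then $q$ never vanishes, so $\lambda$ has a constant sign and $q$ is monotone. Hence $|(\lambda^2)'|=2\sqrt q$ is bounded away from zero on a half-line, which contradicts the boundedness of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The zeros of $\lambda$ are isolated and $Y_T$ has a density, so $\lambda(Y_T)\ne0$ a.s. Fix such a realization in $\mc C$, outside the null sets of Proposition~\ref{prop:local} and Lemma~\ref{lem:path}. Fix a consistent game, and let $o=(0,\xi_T,Y_T)$.

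\emph{Step 1: the noise reaches all directions.} Near $o$, use the coordinates $(\tau,\zeta,y)$ with $\zeta=F(\tau,\xi,y)$. Put $\partial_s=\one\cdot\nabla_\zeta$; at $\tau=0$, this is differentiation along expansion paths. Let $D^\perp$ denote the $y$-derivative at fixed $\xi$. By \eqref{system} and \eqref{expansion},
\[
D=\lambda\partial_s+\rho\partial_y,\qquad D^\perp=\partial_y+\tau\lambda\lambda'(\one-g)\cdot\nabla_\zeta+O(\tau^2),
\]
where $g$ is evaluated at $\varphi^{-1}(\zeta)$. Therefore,
\begin{align*}
V:=\lambda^{-1}(D-\rho D^\perp)&=\partial_s-\tau\rho\lambda'(\one-g)\cdot\nabla_\zeta+O(\tau^2),\\
[D,D^\perp]&=-\lambda'\partial_s+\tau\big(\rho(\lambda\lambda')'(\one-g)-\lambda^2\lambda'g_s\big)\cdot\nabla_\zeta+O(\tau^2).
\end{align*}
It follows that the vector field
\[
K:=-\frac{[D,D^\perp]+\lambda'V}{\tau\lambda}=\big(\lambda\lambda'g_s+\rho\lambda''(g-\one)\big)\cdot\nabla_\zeta+O(\tau)
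\]
is smooth up to $\tau=0$. None of these fields has a $\tau$-component. At $\tau=0$, bracketing $K$ with $V$ or $D^\perp$ thus differentiates its coefficients in $s$ or $y$.

We claim that $D^\perp$, $V$, $K$ and these iterated brackets span the $(\zeta,y)$-space at $o$. If not, some $\ell\in\RR^N\setminus\{0\}$ with $\ell\cdot\one=0$ annihilates $K$ and all its brackets at $o$. Let $f(s)=\ell\cdot g(\xi(s))$ on the expansion path through $\xi_T$. By analyticity, $\lambda\lambda'f'+\rho\lambda''f=0$ for all $(s,y)$. Then
\[
h:=f^2=-\sum_{i<j}\ell_i\ell_jh_{ij}
\]
satisfies the first identity of Lemma~\ref{lem:ode}. So $\ell_i\ell_j=0$ for $i\ne j$. This is impossible for a nonzero vector whose entries sum to zero.

\emph{Step 2: the two feedbacks have the same Taylor series.} Choose $N+1$ of these fields that form a basis at every point of a neighborhood of $o$. Let $\mc U$ be the part of this neighborhood where $\tau>0$. Take $J=(t_0,T)$ so short that the observed curve lies in $\mc U$ and the components of $\tilde P-P$ belong to $\mc N$.

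The vector fields that map $\mc N$ into itself are stable under sums, brackets and multiplication by smooth functions on $\mc U$. By Lemma~\ref{lem:path}, they include $D$ and $D^\perp$. By Step 1, they include all derivatives in $(\xi,y)$, and then also $\partial_\tau$. So every derivative of $\tilde P-P$ vanishes on the curve and, by continuity, at $o$. The Taylor coefficients in $\tau$ being analytic in $(\xi,y)$, we obtain $\tilde P-P\approx0$.

In particular, $\tilde R=R$ by \eqref{expansion}. Fixing a player $k$, we may write $\tilde m_k=\Psi(m)$, with $\Psi$ scalar, analytic and homogeneous of degree one.

\emph{Step 3: $\Psi$ is linear.} Let $e=\tilde z_k-\Psi(z)$, so that $e|_{\tau=0}=0$. Homogeneity gives $\nabla\Psi(z)\cdot z=\Psi(z)$ and $\nabla^2\Psi(z)z=0$. Using \eqref{linear} for both games, and Step 2,
\begin{equation}\label{defect}
(D+\lambda)e\approx0,\qquad (\partial_\tau-\mc A)e\approx\half\bar\rho^2\,\nabla^2\Psi(z)[z_y,z_y].
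\end{equation}
By \eqref{expansion}, $z_y=\tau\lambda\lambda'\,m\,(g-\one)+O(\tau^2)$. The symmetric matrix $a_{ij}(\xi)=m_im_j\Psi_{ij}(m)$ has zero row sums. Hence
\[
\nabla^2\Psi(z)[z_y,z_y]=\tau^2q(y)H(\xi)+O(\tau^3),\qquad H=-\sum_{i<j}a_{ij}(g_i-g_j)^2 .
\]
The second relation in \eqref{defect} now gives $e=\frac16\bar\rho^2\tau^3qH+O(\tau^4)$. Since $\bar\rho\ne0$, the coefficient of $\tau^3$ in the first relation gives
\[
\lambda q\,(R\cdot\nabla_\xi H+H)+\rho q'H=0\qquad\text{on }\RR^{N+1}.
\]
Along an expansion path, $a_{ij}(\xi(s))=e^{-s}a_{ij}(\xi)$. So $H(\xi(s))=-e^{-s}h(s)$ with $h=\sum_{i<j}a_{ij}(\xi)h_{ij}$, and $h$ satisfies the second identity of Lemma~\ref{lem:ode}. We deduce that the off-diagonal entries of $a(\xi)$, and thus all its entries, vanish whenever $\xi$ lies on a path with the required curvature.

Analytic functions of $s$ are linearly independent if and only if their Wronskian is not identically zero. The set of such $\xi$ is therefore open, and it contains $\xi_T$. By analyticity, $\nabla^2\Psi\equiv0$. Being homogeneous, $\Psi$ is linear.
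\end{proof}

\begin{cor}\label{cor:ae}
In either case of Theorem~\ref{thm:main}, let $T\le\tau_0$, and suppose that at least one expansion path has the required curvature. Then $\PP(\mc C)=1$ for Lebesgue-a.e.\ initial wealth vector.
\end{cor}

\begin{proof}
The Wronskian at $s=0$ is an analytic function of $\xi$ that is not identically zero, so its zero set is Lebesgue-null. The equation for $(\xi,Y)$ has smooth coefficients with bounded derivatives, and thus generates a flow of diffeomorphisms \cite{Kunita}. As $Y$ is autonomous, $\xi_0\mapsto\xi_T$ is a.s.\ a diffeomorphism. We conclude by Fubini's theorem.
\end{proof}

\begin{rem}
For two players and $T\le\tau_0$, in the markets of the second case of Theorem~\ref{thm:main}, this gives a dichotomy. Either all expansion paths are straight, and Proposition~\ref{prop:invisible} applies, or the game is a.s.\ identified up to equivalence from almost every initial wealth vector.
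\end{rem}

\subsection{Additive networks and an explicit example}\label{sec:example}

An \emph{additive network} is a regular game with $\varepsilon=0$ and
\[
U_i=u_i\Big(x_i-\sum_{j\ne i}c_{ij}x_j\Big)=u_i\big((Mx)_i\big),\qquad |c_{ij}|<1 .
\]
Positive weights model competition and negative ones homophily. After rescaling, the benchmark of \cite{HZ} corresponds to $c_{ij}=c_i/(N-c_i)$, which has modulus below one when $c_i<N/2$. In this class, the matrix $L$ carries no real ambiguity.

\begin{prop}\label{prop:additive}
Equivalent additive networks have the same weights and, up to positive affine transformations, the same utilities $u_i$. Hence, within this class, the realization in Theorem~\ref{thm:main} determines all of them.
\end{prop}

\begin{proof}
In the variables $v=Mx$, equivalence reads $\tilde u_k'(a\cdot v)=\sum_iL_{ki}u_i'(v_i)$, where $a$ is row $k$ of $\tilde MM^{-1}$. If $a$ had two nonzero entries, a mixed derivative would give $\tilde u_k'''\equiv0$. This is impossible, since $\tilde u_k'$ is positive and strictly decreasing on $\RR$. So row $k$ of $\tilde M$ is a multiple of some row $i$ of $M$. In each row, the unique entry of largest modulus is the diagonal entry $1$. Thus $i=k$ and the two rows are equal. The identity then forces $\tilde u_k'=L_{kk}u_k'$.
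\end{proof}

Let $I_i(s)=(u_i')^{-1}(e^{-s})$. Along an expansion path, $(Mx(s))_i=I_i(s+s_i)$ for constants $s_i$, and so $g_i=(I_i''/I_i')(s+s_i)$. Curvature thus depends on the utilities and not on the weights. Take
\begin{equation}\label{example}
I_i'(s)=\delta_i\exp\big(a\sin(k_is)\big),
\end{equation}
with $\delta_i>0$, $a\ne0$, and rationally independent $k_i>0$. The game is regular for every invertible $M$, and $g_i=ak_i\cos(k_i(s+s_i))$. The frequency $k_i+k_j$ occurs only in $h_{ij}$ and $h_{ij}'$, as a cosine in the former and as the corresponding sine in the latter. So \emph{every} path is strongly curved.

For $a=0$, \eqref{example} is the CARA utility with risk tolerance $\delta_i$, and the weights are invisible. For any $a\ne0$, however small, $\mc C$ is the sure event and all $N(N-1)$ weights are identified.

\begin{rem}[genericity]
The Wronskian of the $h_{ij}$ and $h'_{ij}$ at a point is a rational function of finitely many derivatives of $\varphi$ at that point. By the example, this rational function is not zero. So almost every point lies on a strongly curved path, unless these derivatives satisfy one fixed nontrivial polynomial equation everywhere. Within additive networks, the same holds in terms of the derivatives of the $u_i$. For $\varepsilon=1$, an example is given by $U_i=u_i(x_i)$ with $I_i'(s)=\exp(s+a\sin(k_is))$ and $I_i(-\infty)=0$.
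\end{rem}

\section{Incomplete common market and power utilities}\label{sec:power}

For power utilities, $g$ is constant, so no path is curved when $N\ge3$. We treat them by separate arguments, which also allow an arbitrary observation window and a continuum of players. In this section, $\varepsilon=1$, $0<|\rho|<1$, and $\lambda$ is non-constant.

\subsection{The equilibrium system}

Player $i$ maximizes $E[(X^i_T/B^i_T)^{1-\gamma_i}]/(1-\gamma_i)$, where $0<\gamma_i\ne1$ and $B^i$ is her benchmark. In the two models below, $\varphi=A\xi$ up to additive constants, for an invertible linear operator $A$.

\emph{Networks.} There are $N$ players, and $B^i=\prod_{j\ne i}(X^j)^{c_{ij}}$. Then $A_{ii}=\gamma_i$ and $A_{ij}=(1-\gamma_i)c_{ij}$. We assume that $A$ is invertible.

\emph{Common benchmark.} The players are labeled by a probability space, with mean $\av\cdot$, and $B^i=\exp(c_i\av\xi)$. With $k=(1-\gamma)c$, we have $Af=\gamma f+k\av f$. We assume that $\gamma$, $1/\gamma$ and $k$ are bounded and measurable, and that $1+\av{k/\gamma}\ne0$.
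\begin{itemize}
\item In the $N$-player game, the labels carry the uniform measure. We require $c_i<N$ and $\gamma_i+k_i/N>0$, so that the game is regular.
\item In the MFG, the label space is atomless and $\xi_0$ is integrable. An equilibrium is a jointly measurable, uniformly bounded family $(p^i)$ in which each $p^i$ is optimal given the process $\av\xi$.
\end{itemize}

The modified risk tolerances are $\delta:=A^{-1}\one$, and $g=A(\delta^2)$. Substituting $F=\varphi-Au(\tau,y)$ in \eqref{system} gives the feedback $P=\delta\lambda+\rho u_y$ and the equation
\begin{equation}\label{power}
u_\tau=\half u_{yy}+bu_y+\rho\lambda(\delta-\one)u_y+\half\rho^2u_y^2+\half\bar\rho^2A^{-1}\big((Au_y)^2\big)+\half\lambda^2\delta(\delta-\one),\qquad u|_{\tau=0}=0 .
\end{equation}
If $|\rho|=1$, $\rho=0$, or $\lambda$ were constant, this feedback would depend on $A$ only through $\delta$. This is why these cases are excluded.

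\begin{prop}\label{prop:power}
If one of these games has an equilibrium, then \eqref{power} has a smooth solution for $\tau\in[0,T)$, and $p^i_t=P^i(T-t,Y_t)$ for each $i$. The functions $\partial_y^nu$ are analytic in $\tau\in(0,T)$. An equilibrium exists if $T$ is small enough.
\end{prop}

\begin{proof}
Let $\mc B$ be the Banach space of bounded measurable functions of the label. The heat semigroup is analytic on $BUC^n(\RR;\mc B)$. The remaining terms of \eqref{power} form a continuous quadratic map from $BUC^{n+1}$ to $BUC^n$. A semilinear equation with a sectorial linear part and such a nonlinearity has a unique maximal solution, which is analytic for positive times \cite[Chapter 3]{Henry}. By Duhamel's formula and Gronwall's lemma, the solution continues, for all $n$, as long as $u_y$ stays bounded. Let $\tau^*$ be its maximal time. If $T<\tau^*$, the feedback gives an equilibrium by Lemma~\ref{lem:foc}, whose proof also applies to each player of the MFG.

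For any equilibrium, the proof of Proposition~\ref{prop:local} shows that $p_t=P(T-t,Y_t)$ when $T-t<\tau^*$. In the MFG, we read $|\eta|$ as $\av{\eta^2}^{1/2}$ and use $|r^i|\le C(|\eta^i|+|\eta|)$. Integrating \eqref{energy} over the labels gives $|\eta|=0$, and then \eqref{energy} gives $\eta^i=0$ for each $i$. If $\tau^*<T$, the boundedness of $p$, the full support of $Y_t$, and $\rho\ne0$ imply that $u_y$ is bounded on $[0,\tau^*)$. This contradicts maximality.
\end{proof}

The data are now $Y_t$ and the continuous versions $p^i_t=P^i(T-t,Y_t)$ of all holdings, for $t$ in an open interval $J\subset(0,T)$. A second game on the same label space is \emph{consistent} if it has an equilibrium and its feedback reproduces these data on some such $J$. We put $v=Au_y$, so that $-\bar\rho v$ is the vector of personal premia.

\begin{lem}\label{lem:variance}
Almost surely, every consistent game has $\tilde\delta=\delta$, and the operator $\Lambda=\tilde AA^{-1}$ satisfies
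\begin{equation}\label{variance}
\Lambda\one=\one,\qquad \partial_y\big[\Lambda(v^2)-(\Lambda v)^2\big]\approx0 .
\end{equation}
\end{lem}

\begin{proof}
Fix $t\in J$ and let $y_0=Y_t$. By Lemma~\ref{lem:path}, all derivatives of $\tilde P^i-P^i$ vanish at $(T-t,y_0)$. By analyticity in $\tau$, they vanish at $(\tau,y_0)$ for all $\tau\in(0,T)$, and hence at $(0,y_0)$. The Taylor coefficients at $\tau=0$ are analytic in $y$, so $\tilde P\approx P$. Thus $\tilde\delta=\delta$, which means $\Lambda\one=\one$, and $\tilde u_y\approx u_y$. We differentiate \eqref{power} in $y$ for both games, subtract, and apply $\tilde A$.
\end{proof}

\subsection{The $N$-player game and the common-noise MFG with a common benchmark}

We call a population \emph{heterogeneous} if there is no constant $\delta_0$ such that $\delta_i\in\{0,\delta_0\}$ for almost every $i$.

\begin{theo}\label{thm:common}
Let $0<|\rho|<1$ and let $\lambda$ be non-constant. Consider an $N$-player game or an MFG with power utilities and a common benchmark, and suppose that it has an equilibrium.
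\begin{enumerate}
\item If the population is heterogeneous, then, almost surely, every consistent game with a common benchmark has $\tilde\gamma_i=\gamma_i$ and $\tilde c_i=c_i$ for every player $i$.
\item Otherwise, after a null set of players is discarded, every measurable $\tilde\gamma$ that is uniformly close to $\gamma$ and nowhere equal to one yields the same equilibrium, for suitable weights $\tilde c$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\av f_*=\av{f/\gamma}/\av{1/\gamma}$. Solving $Aw=f$ gives
\[
\av\delta=\frac{\av{1/\gamma}}{1+\av{k/\gamma}}\ne0,\qquad \av{A^{-1}f}=\av\delta\av f_*,\qquad A^{-1}f=\frac{f-k\av\delta\av f_*}{\gamma}.
\]

1. Let $\theta=\tilde\gamma/\gamma>0$. Then $\Lambda f=\theta f+(\tilde k-\theta k)\av\delta\av f_*$, and $\Lambda\one=\one$ gives $(\tilde k-\theta k)\av\delta=1-\theta$. Consequently,
\[
\Lambda(v^2)-(\Lambda v)^2=(1-\theta)\Big[\big\langle(v-\av v_*)^2\big\rangle_*+\theta\,(v-\av v_*)^2\Big].
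\]
By \eqref{power}, $v=\tau\lambda\lambda'(g-\one)+O(\tau^2)$. The coefficient of $\tau^2$ in \eqref{variance} thus gives, for every $i$,
\[
(1-\theta_i)\Big[\big\langle(g-\av g_*)^2\big\rangle_*+\theta_i\,(g_i-\av g_*)^2\Big]\,q'(y)=0 .
\]
The function $q$ is not constant, since $\lambda^2$ is bounded and non-constant. If $g$ were a.e.\ equal to a constant $g_0$, then $\delta^2=A^{-1}g=g_0\delta$ a.e., contrary to heterogeneity. So the bracket is positive. Hence $\theta_i=1$, and then $\tilde k_i=k_i$ and $\tilde c_i=c_i$.

2. Now $\delta^2=\delta_0\delta$. Then $u=\delta f$ solves \eqref{power} if the scalar function $f$ solves
\[
f_\tau=\half f_{yy}+\big(b+\rho\lambda(\delta_0-1)\big)f_y+\half(\rho^2\delta_0+\bar\rho^2)f_y^2+\half\lambda^2(\delta_0-1),\qquad f|_{\tau=0}=0 .
\]
This equation is linear, or becomes so after an exponential transformation, and has a solution with bounded derivatives on $[0,T]$. The equilibrium $\delta(\lambda+\rho f_y)$ depends on $A$ only through $\delta$. Given $\tilde\gamma$, take $\tilde k=(1-\tilde\gamma\delta)/\av\delta$. Then $\tilde A\delta=\one$ and $1+\av{\tilde k/\tilde\gamma}=\av{1/\tilde\gamma}/\av\delta\ne0$. The additional requirements of the $N$-player game hold by continuity.
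\end{proof}

The equilibrium in part 2 has the form found in \cite{HZ}: one common fund, scaled by the modified risk tolerance.

\subsection{Networks}

For a network, the rows of $\Lambda$ are arbitrary signed weights, and the positivity used above is lost. We use the whole Taylor series instead.

\begin{theo}\label{thm:network}
Let $0<|\rho|<1$ and let $\lambda$ be non-constant. Suppose that $\lambda$ extends meromorphically to a connected complex neighborhood of $\RR$ in which it has a zero or a pole. Then, for every $N$, there is a proper algebraic, hence Lebesgue-null, set of $N\times N$ matrices with the following property. If a network has its matrix $A$ outside this set and has an equilibrium, then, almost surely, the matrix $\tilde A$ of every consistent network is a row permutation of $A$.

If, moreover, both networks satisfy $|(1-\gamma_i)c_{ij}|<\gamma_i$ for all $i\ne j$, they have the same risk aversions and the same weights.
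\end{theo}

A row permutation gives an equivalent game, so this ambiguity cannot be removed in general. The condition on $\lambda$ holds, for example, for every non-constant bounded rational function of $y$ or of $e^y$, and for every non-constant trigonometric polynomial.

\begin{proof}
\emph{Step 1: reduction to a density statement.} For any $A\in GL_N(\CC)$, equation \eqref{power} defines $v$ as a formal series in $\tau$. Its coefficients are polynomials in the entries of $A$ and $A^{-1}$, and in $\lambda$, $b$ and their derivatives. Call $A$ \emph{exceptional} if some $\alpha\in\CC^N$ with at least two nonzero entries satisfies
\begin{equation}\label{quadrics}
\partial_y\Big[\sum_i\alpha_i\sum_j\alpha_jv_j^2-\Big(\sum_i\alpha_iv_i\Big)^2\Big]=\sum_{i<j}\alpha_i\alpha_j\,\partial_y(v_i-v_j)^2\approx0 .
\end{equation}
By Lemma~\ref{lem:variance}, each row of $\Lambda$ sums to one and satisfies \eqref{quadrics}. If $A$ is not exceptional, the invertible matrix $\Lambda$ is therefore a permutation matrix. If the largest entry of each row of $A$ and of $\tilde A$ is the diagonal one, this permutation is the identity.

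The exceptional set is the projection of a constructible set, and so is constructible by Chevalley's theorem. It therefore either lies in a proper algebraic set or is dense in $GL_N(\CC)$ for the usual topology. We assume density and derive a contradiction.

\emph{Step 2: a Burgers limit.} Fix distinct $d_1,\dots,d_N>0$. For the diagonal matrix with $\delta_i=rd_i$, \eqref{power} gives
\[
\partial_\tau v_i=\partial_y\Big[\half\partial_yv_i+bv_i+\rho\lambda(\delta_i-1)v_i+\half(\rho^2\delta_i+\bar\rho^2)v_i^2+\half\lambda^2(\delta_i-1)\Big].
\]
As $r\to\infty$, each Taylor coefficient of $\rho v_i(\tau/(\rho r),y)$ converges, with its $y$-derivatives, to that of $Q(d_i\tau,y)$. Here $Q$ is the formal solution of $Q_\tau=\half\partial_y(\lambda+Q)^2$, $Q|_{\tau=0}=0$, namely
\[
Q=\sum_{a\ge1}\tau^aQ_a(y),\qquad Q_a=\frac{(\lambda^{a+1})^{(a)}}{(a+1)!}.
\]

Let $S_n=\sum_{a=1}^{n-1}Q_aQ_{n-a}$ for $n\ge2$. We claim that no $Q_a^2$ and no $S_n$ is constant. At the zero or pole, $\lambda\sim\kappa(y-y_0)^j$ for an integer $j\ne0$. Then $Q_a\sim\omega_a\kappa^{a+1}(y-y_0)^{j(a+1)-a}$, where $\omega_a>0$ if $j>0$, and $(-1)^a\omega_a>0$ if $j<0$. All terms of $S_n$ have the same nonzero order $j(n+2)-n$, and their leading coefficients cannot cancel. This proves the claim.

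By density, we may choose exceptional matrices $A_r$, $r\in\mathbb N$, so close to the diagonal ones that their rescaled coefficients have the same limits. Let $\alpha^r$ be corresponding vectors. After normalizing and passing to a subsequence, $\alpha^r_l=1=\max_i|\alpha^r_i|$ for a fixed index $l$, and $\alpha^r\to\alpha$.

\emph{Step 3: $\alpha$ is a coordinate vector.} Let $M_n=\sum_i\alpha_id_i^n$. The limit of \eqref{quadrics} reads
\[
M_0M_nS_n'=\sum_{a=1}^{n-1}M_aM_{n-a}(Q_aQ_{n-a})',\qquad n\ge2 .
\]
Suppose $M_0=0$. By Vandermonde's determinant, there is a least $a$ with $M_a\ne0$. Taking $n=2a$ gives $(Q_a^2)'=0$, which is false. So $M_0\ne0$, and induction gives $M_n=M_0(M_1/M_0)^n$ for all $n$. The weights $\alpha_i$ at the points $d_i$ thus have the moments of a single atom. Hence $\alpha_j=0$ for $j\ne l$.

\emph{Step 4: the contradiction.} The numbers $\epsilon_r=\max_{j\ne l}|\alpha^r_j|$ are positive and tend to zero. Along a subsequence, $\alpha^r_j/\epsilon_r\to\beta_j$ for $j\ne l$, with $\beta\ne0$. Dividing the rescaled relation \eqref{quadrics} by $\epsilon_r$ and passing to the limit, we get
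\[
\sum_{j\ne l}\beta_j\Pi_n(d_j)=0,\qquad \Pi_n(d):=\sum_{a=1}^{n-1}(d^a-d_l^a)(d^{n-a}-d_l^{n-a})(Q_aQ_{n-a})'(y),\qquad n\ge2 .
\]
Choose $y$ outside the countable set where some $S_n'$ vanishes. Then $\Pi_n$ has degree exactly $n$ and is divisible by $(d-d_l)^2$. So the $\Pi_n$ span all polynomial multiples of $(d-d_l)^2$. Interpolation at the points $d_j$ gives $\beta=0$, a contradiction.
\end{proof}

\section{Conclusions and future research directions}\label{sec:conclude}

We asked what equilibrium portfolios reveal about interdependent preferences. When all players assign the same premium to unhedgeable risk, as in the CARA game of \cite{HZ}, they reveal only the modified risk tolerances. When the personal premia differ enough, a single path reveals the span of the marginal utilities. We made this precise through the curvature of expansion paths for general utilities, and through a necessary and sufficient condition for power utilities with a common benchmark.

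These are uniqueness results for exact data. Near the horizon, games with the same modified risk tolerances separate only at order $(T-t)^3$ or later, and we make no claim about stability under noise. Rates of estimation from discrete observations are a natural next question.

Three other problems remain open. For general utilities and $N\ge3$, our curvature conditions are only shown to be sufficient. Theorem~\ref{thm:main} requires a window that ends at the horizon. Finally, our boundedness assumptions exclude models such as Heston's, and we have not allowed for the random risk tolerances of \cite{HZ}.

\end{document}
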